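\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stab}{\epsilon_{\rm stab}}
\newcommand{\opt}{\epsilon_{\rm opt}}
\newcommand{\gen}{\epsilon_{\rm gen}}
\newcommand{\exc}{\epsilon_{\rm exc}}
\allowdisplaybreaks

\title{Take turns, generalize worse:\\ Sharp rates for alternating minimax learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradient descent ascent (GDA), the two players can move simultaneously or one after the other. Convergence theory favors the second choice. We ask whether this choice affects \emph{generalization}, and show that it changes the statistical rate on smooth convex concave problems. Given $n$ samples and $T\ge 8n\ln n$ iterations, stochastic GDA with simultaneous updates attains the optimal excess risk $\Theta(n^{-1/2})$. If the players instead take turns on each sampled example, the worst-case excess risk under the best constant stepsize is $\Theta(T^{-2/5}+n^{-1/2})$. At the stepsize that is optimal for simultaneous updates, it can be as large as $n^{-1/4}/\ln n$ in order, although the training error stays $O(n^{-1/2})$. The cause is an additional instability of exact order $\sqrt{\alpha^3T}$ at stepsize $\alpha$, which arises because alternation can make a zero-sum game behave as a coordination game. The effect requires both alternation and sampling: full-batch alternating GDA attains the optimal rate.
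\end{abstract}

\section{Introduction}
Minimax learning problems are usually solved by gradient descent ascent (GDA). An implementation of GDA must decide whether the second player computes its gradient before or after the first player has moved. The two options, called simultaneous and alternating updates, have the same cost. They have been compared at length as optimization methods, and alternation has proved superior in several settings \citep{bailey2020,zhang2022,lee2024}.

\citet{farnia2021} proposed comparing minimax algorithms by how their outputs generalize, and argued that simultaneous training generalizes better. Their non-simultaneous algorithm is GDmax, which solves the inner maximization completely. Their theoretical evidence is a comparison of upper bounds for non-convex problems, while for convex concave problems their bounds for the two kinds of training are similar. Here we take the word \emph{simultaneous} literally and ask whether the smallest departure from it, a delay of half an iteration, can cause overfitting. The answer is yes, even in the convex concave case:
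\begin{quote}
\emph{With the same data, the same stepsize and the same sequence of sampled examples, alternating updates can have a polynomially larger excess risk than simultaneous updates.}
\end{quote}

The following table gives the worst-case excess risk over smooth Lipschitz convex concave problems under the best constant stepsize, for $n$ samples and $T\ge 8n\ln n$ iterations.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Simultaneous & Alternating\\
\midrule
Full-batch & $\Theta(n^{-1/2})$ & $\Theta(n^{-1/2})$\\
Stochastic & $\Theta(n^{-1/2})$ & $\Theta(T^{-2/5}+n^{-1/2})$\\
\bottomrule
\end{tabular}
\end{center}
In this multi-pass regime, stochastic alternating GDA is therefore suboptimal until $T$ reaches order $n^{5/4}$. The four methods share one bound on the training error, and the difference comes from their stability. Our contributions are:
\begin{itemize}
\item Proving that alternation adds at most $O(\sqrt{\alpha^3T})$ to the stability bound of stochastic GDA,
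\item Showing that this term disappears for full-batch updates,
\item Constructing a smooth convex concave problem whose excess risk attains the additional term,
\item Determining the resulting excess risk rates up to absolute constants.
\end{itemize}

\section{Related Work}
\textbf{Stability of minimax learners:} \citet{farnia2021} and \citet{lei2021} extend the stability analysis of \citet{bousquet2002} and \citet{hardt2016} to minimax problems. For simultaneous stochastic GDA on smooth convex concave problems, \citet{lei2021} prove the $O(\alpha T/n)$ stability bound that is our baseline. They also give upper bounds, in non-convex non-concave problems, for an alternating method that draws two examples per iteration. \citet{ozdaglar2022} separate GDA from GDmax on an example whose maximization domain grows with $n$. The closest upper bound that applies to our question is due to \citet{zeng2026}, who study stochastic GDA with biased gradients. Alternation causes a bias of size $O(\alpha)$, and inserting this in their Theorem~2 gives an additional term of order $\alpha^2T$. Our bound is smaller by a factor $\sqrt{\alpha T}$ and is attained. We know of no earlier generalization lower bound that separates alternating from simultaneous updates.\vspace{0.2cm}

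\textbf{Convergence of alternating updates:} Alternation keeps the iterates bounded in bilinear games \citep{gidel2019,bailey2020} and gives $O(1/T)$ ergodic convergence in matrix games \citep{nan2026}. In strongly-convex strongly-concave problems it improves both local \citep{zhang2022} and global \citep{lee2024} rates. These results measure the progress of one run, whereas stability compares two moving runs. Our full-batch argument uses a corrected energy, in the spirit of \citet{bailey2020} and \citet{lee2024}.\vspace{0.2cm}

\textbf{Overfitting in stochastic convex optimization:} \citet{amir2021}, \citet{schliserman2024} and \citet{livni2024} show that gradient descent can overfit non-smooth convex losses. \citet{vansover2025} show this for multi-pass SGD, including sampling with replacement after order $n\log n$ steps. We borrow two devices from this literature: a direction that no training example penalizes \citep{shalev2010}, and storing the training set in the iterate \citep{schliserman2024}. In those lower bounds for gradient methods, non-smoothness drives the iterate in the bad direction. Our objective is smooth, and the driving mechanism, which is the new part of the construction, comes from the order of the updates.

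\section{Preliminaries}
Let $\W,\Theta$ be compact convex sets with nonempty interiors in Euclidean spaces of arbitrary finite dimension. Write $\omega=(w,\theta)$, and let $\W\times\Theta$ have diameter at most $D$. The following assumptions hold throughout, for every example $z$.

\begin{assumption}\label{a1}
On $\W\times\Theta$, the objective $f(w,\theta;z)$ is convex in $w$ and concave in $\theta$.
\end{assumption}
\begin{assumption}\label{a2}
On $\W\times\Theta$, the joint gradient $\nabla f(\cdot\,;z)$ has norm at most $L$ and is $\ell$-Lipschitz.
\end{assumption}

For a dataset $S=(z_1,\dots,z_n)$ drawn i.i.d.\ from $P$, define
\[
R(w,\theta)=\E_{z\sim P}f(w,\theta;z),\qquad R_S(w,\theta)=\frac1n\sum_{i=1}^nf(w,\theta;z_i).
\]
As in \citet{farnia2021}, a model is judged by its worst-case risks $R(w)=\max_\theta R(w,\theta)$ and $R_S(w)=\max_\theta R_S(w,\theta)$. Let $R^*=\min_wR(w)$.

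The algorithms start at a data-independent point $\omega_0$ and use a constant stepsize $\alpha$. With $\Pi$ denoting Euclidean projection, their updates are
\begin{equation}\label{eq:update}
w_{t+1}=\Pi_\W\bigl(w_t-\alpha\nabla_wf_t(w_t,\theta_t)\bigr),\qquad
\theta_{t+1}=\begin{cases}
\Pi_\Theta\bigl(\theta_t+\alpha\nabla_\theta f_t(w_t,\theta_t)\bigr)&\text{(Sim)},\\[2pt]
\Pi_\Theta\bigl(\theta_t+\alpha\nabla_\theta f_t(w_{t+1},\theta_t)\bigr)&\text{(Alt)}.
\end{cases}
\end{equation}
The full-batch methods Sim-GDA and Alt-GDA use $f_t=R_S$. The stochastic methods Sim-SGDA and Alt-SGDA use $f_t=f(\cdot\,;z_{i_t})$, where the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$. Each method outputs $\bar w=\frac1T\sum_{t=0}^{T-1}w_t$. Its excess risk and generalization risk are
\[
\exc=\E[R(\bar w)]-R^*,\qquad \gen=\E[R(\bar w)-R_S(\bar w)].
\]

\begin{mydef}
A problem $(\W,\Theta,f,P,\omega_0)$ is \emph{normalized} if it satisfies the conditions above with $L=\ell=D=1$. For an algorithm $A$, let $\mathcal E_A(n,T,\alpha)$ be the supremum of $\exc$ over normalized problems.
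\end{mydef}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Stability-based Analysis of the Excess Risk}
We measure stability in the parameters of both players.

\begin{mydef}
The \emph{argument stability} $\stab$ of an algorithm is given by
\[
\stab^2=\max_{t\le T}\ \sup_{S,S'}\ \E\|\omega_t(S)-\omega_t(S')\|^2,
\]
where $S,S'$ differ in at most one example, both runs use the same indices, and the expectation is over these indices.
\end{mydef}

The maximum in $R(w)$ does not commute with the expectation over the data, so stability of function values does not directly control the worst-case risk \citep{ozdaglar2022}. We go through the generalization of gradients instead, following \citet{lei2023}.

\begin{thm}\label{thm:gen}
Let $\opt=\frac{D^2}{2\alpha T}+\alpha L^2+\alpha\ell LD+\frac{LD}{\sqrt T}$. Each of the four algorithms has training error $\E[R_S(\bar w)-\min_wR_S(w)]\le\opt$, and satisfies
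\[
\exc\le\opt+4\ell D\,\stab+\frac{2LD}{\sqrt n},\qquad
\gen\ge\exc-\opt-\frac{LD}{\sqrt n}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}
By the last inequality, an excess risk much larger than $\opt+LD/\sqrt n$ must be due to overfitting.

\section{Stability Analysis for Simultaneous and Alternating Updates}
A simultaneous step inherits its stability from the monotonicity of $(\nabla_wf,-\nabla_\theta f)$. An alternating step evaluates the two components at different points, so that argument no longer applies. The next theorem bounds the loss. The simultaneous cases are known \citep{farnia2021,lei2021} and are included for comparison.

\begin{thm}\label{thm:stab}
Let $T\ge n\ge6$ and $\alpha\le1/(\ell\sqrt T)$. Then
\begin{align*}
\text{Sim-GDA, Sim-SGDA, Alt-GDA:}\qquad&\stab\lesssim\frac{\alpha LT}{n},\\
\text{Alt-SGDA:}\qquad&\stab\lesssim\frac{\alpha LT}{n}+L\sqrt{\ell\alpha^3T}.
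\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

The proof charges each alternating step for the curvature of the objective along the first player's move. In a full-batch run, this curvature slows the iterates down, and we show that its total is bounded. In a stochastic run, each new example restores their speed, and the charges can accumulate. The accumulation cannot be seen on bilinear or quadratic games, as the following remark shows.

\begin{remark}\label{rem:hess}
If the mixed Hessian $\nabla_w\nabla_\theta f(\cdot\,;z)$ is $\ell_2$-Lipschitz for every $z$, and $\alpha^2T(\ell^2+\ell_2L)\le1$, then Alt-SGDA also satisfies the first bound of Theorem~\ref{thm:stab}.
\end{remark}
\begin{proof}
See Appendix~\ref{app:hess}.
\end{proof}

\section{Generalization Analysis for Stochastic Alternating Updates}
Under Assumptions~\ref{a1} and~\ref{a2} alone, the additional term is attained, both by the stability and by the excess risk.

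\begin{thm}\label{thm:lower}
There are absolute constants $n_0,C,c>0$ with the following property. Let $n\ge n_0$, $T\ge8n\ln n$ and $C(\ln T)/T\le\beta\le T^{-1/3}$. There is a normalized problem on which, for every $\alpha\in[\beta/2,\beta]$, Alt-SGDA has $\stab\ge c\sqrt{\alpha^3T}$ and
\[
\Pr\bigl(R(\bar w)-R^*\ge c\sqrt{\alpha^3T}\bigr)\ge\frac34 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

We outline the construction. The min player holds a scalar $u$ and the max player a scalar $y$, and each example pushes both by the same amount. Thus $u=y$ between iterations, while $|u-y|\asymp\alpha$ when only one player has moved. A coupling $\varphi((u-y)/\beta)\ip vp$ between a min variable $v$ and a max variable $p$ can then have opposite signs on the two players' turns. Both players are rewarded for aligning $v$ with $p$, as in a coordination game, and any small alignment grows exponentially. Convexity limits $v$ and $p$ to size $O(\alpha)$, but over $T$ steps they can move a weakly coupled variable $x$ by order $\alpha\sqrt{\alpha T}$. A tiny seed term starts this growth in a direction that is harmless on the training set and costly on new examples.

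Combining the theorems gives our main result.

\begin{thm}\label{thm:main}
Let $n$ exceed an absolute constant and let $T\ge8n\ln n$.
\begin{enumerate}
\item If $A$ is Sim-GDA, Sim-SGDA or Alt-GDA, then $\inf_{\alpha>0}\mathcal E_A(n,T,\alpha)\asymp n^{-1/2}$. The stepsize $\alpha=\sqrt n/T$ attains this rate.
\item If $A$ is Alt-SGDA, then
\begin{align}
\mathcal E_A(n,T,\alpha)&\asymp\min\Bigl\{1,\frac1{\alpha T}\Bigr\}+\sqrt{\alpha^3T}\qquad\text{for all }0<\alpha\le\frac{\sqrt n}T,\label{eq:fixed}\\
\inf_{\alpha>0}\mathcal E_A(n,T,\alpha)&\asymp T^{-2/5}+n^{-1/2}.\label{eq:tuned}
\end{align}
\item There is one normalized problem, depending only on $n$ and $T$, on which Alt-SGDA has $\exc\gtrsim T^{-2/5}/\ln T$ for every $\alpha>0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For example, take $T=\lceil8n\ln n\rceil$ and $\alpha=\sqrt n/T$. Both stochastic methods have training error $O(n^{-1/2})$, and Sim-SGDA has excess risk $O(n^{-1/2})$. Alt-SGDA can have excess risk and generalization risk $\Omega(n^{-1/4}/\ln n)$. By part~3, a polynomial gap remains even if the stepsize is tuned to the problem.

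\begin{remark}
The results also hold when the max player moves first (Appendix~\ref{app:order}). The lower bounds use repeated passes over the data and a dimension exponential in $n\ln n$, and they concern the method in which both players use the same example. We do not determine the rates for intermediate batch sizes or for players who sample independently.
\end{remark}

\appendix
\section{Proofs}

\subsection{An Expansivity Lemma for Alternating Updates}
For a step from $(w,\theta)$ to $(w_+,\theta_+)$ on an objective $f$, define its \emph{curvature term}
\begin{equation}\label{eq:d}
d=f(w_+,\theta)-f(w,\theta)-\ip{\nabla_wf(w,\theta)}{w_+-w}.
\end{equation}
Each player moves by at most $\alpha L$, so $0\le d\le\ell\alpha^2L^2/2$.

\begin{lemma}\label{lem:exp}
Let $f,f'$ satisfy Assumptions~\ref{a1} and~\ref{a2}, with $\|\nabla f-\nabla f'\|\le\zeta$ on $\W\times\Theta$. Let $T\ge6$ and $\alpha\le1/(\ell\sqrt T)$. Take an alternating step from $\omega$ on $f$ and from $\omega'$ on $f'$, with curvature terms $d,d'$. Then $\delta=\|\omega-\omega'\|$ and $\delta_+=\|\omega_+-\omega'_+\|$ satisfy
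\[
\delta_+^2\le\Bigl(1+\frac6T\Bigr)\delta^2+2T\alpha^2\zeta^2+2\alpha(d+d').
\]
For simultaneous steps, the inequality holds without the last term.
\end{lemma}
\begin{proof}
For every $\rho\ge0$, Young's inequality gives
\begin{equation}\label{eq:young}
2\alpha\zeta\rho+\alpha^2(\ell\rho+\zeta)^2\le\frac{3\rho^2}T+2T\alpha^2\zeta^2 .
\end{equation}
For simultaneous steps, monotonicity of $(\nabla_wf,-\nabla_\theta f)$ and non-expansiveness of the projection give $\delta_+^2\le\delta^2+2\alpha\zeta\delta+\alpha^2(\ell\delta+\zeta)^2$. The claim follows from \eqref{eq:young}.

For alternating steps, put $a=w-w'$, $a_+=w_+-w'_+$, $b=\theta-\theta'$, $\rho^2=\|a_+\|^2+\|b\|^2$, and
\[
g=\nabla_wf(w,\theta),\quad g'=\nabla_wf'(w',\theta'),\quad h=\nabla_\theta f(w_+,\theta),\quad h'=\nabla_\theta f'(w'_+,\theta').
\]
Firm non-expansiveness of the projection gives $\|a_+\|^2\le\ip{a-\alpha(g-g')}{a_+}$, that is,
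\begin{equation}\label{eq:firm}
\|a_+\|^2\le\|a\|^2-\|a_+-a\|^2-2\alpha\ip{g-g'}{a_+}.
\end{equation}
Also $\|\theta_+-\theta'_+\|\le\|b+\alpha(h-h')\|$ and $\|h-h'\|\le\ell\rho+\zeta$. Hence
\begin{equation}\label{eq:onestep}
\delta_+^2\le\delta^2-\|a_+-a\|^2+2\alpha\bigl[\ip{h-h'}b-\ip{g-g'}{a_+}\bigr]+\alpha^2(\ell\rho+\zeta)^2 .
\end{equation}
Concavity in $\theta$ gives
\[
\ip{h-h'}b\le f(w_+,\theta)-f(w_+,\theta')+f'(w'_+,\theta')-f'(w'_+,\theta).
\]
Convexity in $w$ and \eqref{eq:d} give
\[
f(w_+,\theta)\le f(w'_+,\theta)+\ip g{a_+}+d,\qquad
f'(w'_+,\theta')\le f'(w_+,\theta')-\ip{g'}{a_+}+d'.
\]
So the bracket in \eqref{eq:onestep} is at most
\[
d+d'+(f-f')(w'_+,\theta)-(f-f')(w_+,\theta')\le d+d'+\zeta\rho .
\]
Now apply \eqref{eq:young} and $\rho^2\le2\delta^2+2\|a_+-a\|^2$. The resulting coefficient of $\|a_+-a\|^2$ is $6/T-1\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
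Let $F(\omega;z)=(\nabla_wf,-\nabla_\theta f)(\omega;z)$, with true mean $F(\omega)$ and empirical mean $F_S(\omega)$. Let $\bar\theta$ be the average of $\theta_0,\dots,\theta_{T-1}$. Since $R^*\ge\min_wR(w,\bar\theta)$, Assumption~\ref{a1} gives
\begin{equation}\label{eq:gap}
R(\bar w)-R^*\le\max_{w,\theta}\bigl[R(\bar w,\theta)-R(w,\bar\theta)\bigr]\le\max_\omega\frac1T\sum_{t<T}\ip{F(\omega_t)}{\omega_t-\omega}.
\end{equation}
The same inequality holds for the empirical risk with $F_S$.

\emph{Training error.} We follow the standard argument of \citet{nemirovski2009}. Write the update as $\omega_{t+1}=\Pi(\omega_t-\alpha G_t)$, where $\|G_t\|^2\le2L^2$. Telescoping squared distances gives
\[
\sum_{t<T}\ip{G_t}{\omega_t-\omega}\le\frac{D^2}{2\alpha}+\alpha L^2T\qquad\text{for every }\omega.
\]
The vector $G_t$ is within $\alpha\ell L$ of $F_S(\omega_t)-N_t$, where $N_t=F_S(\omega_t)-F(\omega_t;z_{i_t})$ for stochastic methods and $N_t=0$ otherwise. Given $S$, the $N_t$ are martingale differences with $\E\|N_t\|^2\le L^2$. Thus $\sum_t\ip{N_t}{\omega_t-\omega_0}$ has mean zero, and $\E\max_\omega\ip{\sum_tN_t}{\omega_0-\omega}\le DL\sqrt T$. The empirical version of the right side of \eqref{eq:gap} therefore has mean at most $\opt$.

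\emph{Excess risk.} By \eqref{eq:gap}, it now suffices to prove
\begin{equation}\label{eq:gradgen}
\E\|F_S(\omega_t)-F(\omega_t)\|\le4\ell\stab+2L/\sqrt n .
\end{equation}
This is a version of the bound of \citet{lei2023}, which uses a decomposition from \citet{bousquet2020}. We include the argument. Let $\Psi(\omega;z)=F(\omega;z)-F(\omega)$, which is $2\ell$-Lipschitz and bounded by $2L$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z'_i$, and set
\[
Y_i=\E_{z'_i}\Psi(\omega_t(S^{(i)});z_i).
\]
Then $\E\|\Psi(\omega_t(S);z_i)-Y_i\|\le2\ell\stab$ and $\E_{z_i}Y_i=0$. For $j\ne i$, let $Y_{ij}$ be $Y_i$ with $z_j$ replaced by a further independent copy. It does not depend on $z_j$, has mean zero over $z_i$, and satisfies $\E\|Y_i-Y_{ij}\|^2\le4\ell^2\stab^2$. Consequently
\[
\E\ip{Y_i}{Y_j}=\E\ip{Y_i-Y_{ij}}{Y_j-Y_{ji}}\le4\ell^2\stab^2 .
\]
Thus $\E\|\frac1n\sum_iY_i\|^2\le4L^2/n+4\ell^2\stab^2$, which proves \eqref{eq:gradgen}.

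\emph{Generalization risk.} Let $\omega^*=(w^*,\theta^*)$ be a saddle point of $R$. Concavity and the optimality of $\theta^*$ give $R_S(w^*)\le R_S(w^*,\theta^*)+D\|F_S(\omega^*)-F(\omega^*)\|$. Hence $\E\min_wR_S(w)\le R^*+LD/\sqrt n$. Together with the training error bound, this gives $\E R_S(\bar w)\le R^*+\opt+LD/\sqrt n$, which is the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
We first bound the total curvature along a full-batch run.

\begin{lemma}\label{lem:total}
Run alternating updates on a fixed objective $f$ satisfying Assumptions~\ref{a1} and~\ref{a2}, with $T\ge6$ and $\alpha\le1/(\ell\sqrt T)$. The curvature terms satisfy $\sum_{t<T}d_t\le11\alpha L^2$.
\end{lemma}
\begin{proof}
Continue the run to time $T+1$. Write $f_{i,j}=f(w_i,\theta_j)$, $g_t=\nabla_wf(w_t,\theta_t)$, $h_t=\nabla_\theta f(w_{t+1},\theta_t)$, $\Delta_t=w_{t+1}-w_t$ and $\Gamma_t=\theta_{t+1}-\theta_t$. Consider the nonnegative quantities
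\begin{align*}
d_t&=f_{t+1,t}-f_{t,t}-\ip{g_t}{\Delta_t},&P_t&=f_{t+2,t}-f_{t,t}-\ip{g_t}{\Delta_t+\Delta_{t+1}},\\
e_t&=f_{t+1,t}-f_{t+1,t+1}+\ip{h_t}{\Gamma_t},&Q_t&=f_{t+1,t}-f_{t+1,t+2}+\ip{h_t}{\Gamma_t+\Gamma_{t+1}}.
\end{align*}
We claim that
\begin{equation}\label{eq:double}
P_t\ge\tfrac32d_t-\tfrac34\ell\|\Delta_{t+1}-\Delta_t\|^2,\qquad
Q_t\ge\tfrac32e_t-\tfrac34\ell\|\Gamma_{t+1}-\Gamma_t\|^2 .
\end{equation}
Let $B(w)=f(w,\theta_t)-f_{t,t}-\ip{g_t}{w-w_t}\ge0$ and $\hat w=(w_t+w_{t+2})/2$. Convexity gives $B(\hat w)\le P_t/2$. The gradient of $B$ is $1/\ell$-cocoercive on $\W$. (For $C^2$ functions, integrate $0\preceq\nabla^2B\preceq\ell I$ along a segment. The general case follows by mollification in the interior and continuity.) Since $\nabla B(w_t)=0$,
\[
\|\nabla B(\hat w)\|^2\le\ell\ip{\nabla B(\hat w)}{\hat w-w_t}=\ell\ip{\nabla B(\hat w)}{w_{t+2}-\hat w}\le\ell P_t .
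\]
With $\eta=\|\Delta_{t+1}-\Delta_t\|=2\|w_{t+1}-\hat w\|$, smoothness gives
\[
d_t=B(w_{t+1})\le\tfrac12P_t+\tfrac12\eta\sqrt{\ell P_t}+\tfrac18\ell\eta^2\le\tfrac23P_t+\tfrac12\ell\eta^2 .
\]
This proves the first claim in \eqref{eq:double}. The second follows by applying the same argument to $-f(w_{t+1},\cdot)$.

Next apply \eqref{eq:firm} to two consecutive steps of each player. Split $2\Delta_{t+1}=(\Delta_{t+1}+\Delta_t)+(\Delta_{t+1}-\Delta_t)$, and split $2\Gamma_{t+1}$ likewise. Both $\|g_{t+1}-g_t\|^2$ and $\|h_{t+1}-h_t\|^2$ are at most $2\ell^2\alpha^2L^2$, so Young's inequality gives
\begin{align*}
\|\Delta_{t+1}\|^2-\|\Delta_t\|^2&\le-\alpha\ip{g_{t+1}-g_t}{\Delta_t+\Delta_{t+1}}-\tfrac12\|\Delta_{t+1}-\Delta_t\|^2+\alpha^4\ell^2L^2,\\
\|\Gamma_{t+1}\|^2-\|\Gamma_t\|^2&\le\alpha\ip{h_{t+1}-h_t}{\Gamma_t+\Gamma_{t+1}}-\tfrac12\|\Gamma_{t+1}-\Gamma_t\|^2+\alpha^4\ell^2L^2 .
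\end{align*}
By Assumption~\ref{a1}, $\ip{g_{t+1}}{\Delta_t}\ge f_{t+1,t+1}-f_{t,t+1}$ and $\ip{h_{t+1}}{\Gamma_t}\le f_{t+2,t+1}-f_{t+2,t}$. With the definitions above, these give
\begin{align*}
-\ip{g_{t+1}-g_t}{\Delta_t+\Delta_{t+1}}&\le f_{t,t+1}-f_{t+2,t+1}+f_{t+2,t}-f_{t,t}+d_{t+1}-P_t,\\
\ip{h_{t+1}-h_t}{\Gamma_t+\Gamma_{t+1}}&\le f_{t+2,t+2}-f_{t+2,t}+f_{t+1,t}-f_{t+1,t+2}+e_{t+1}-Q_t .
\end{align*}
The eight function values sum to $M_{t+1}-M_t$, where $M_t=f_{t+1,t+1}-f_{t+1,t}-f_{t,t+1}+f_{t,t}$. Put $s_t=\|\Delta_t\|^2+\|\Gamma_t\|^2$ and $k_t=d_t+e_t$. Using \eqref{eq:double} and $\alpha\ell\le1/2$, we obtain
\[
s_{t+1}-s_t\le\alpha(M_{t+1}-M_t)+\alpha(k_{t+1}-k_t)-\tfrac12\alpha k_t+2\alpha^4\ell^2L^2 .
\]
Sum over $t<T$. Since $s_0\le2\alpha^2L^2$ and $|M_t|,k_t\le\ell\alpha^2L^2$,
\[
\tfrac12\alpha\sum_{t<T}k_t\le\alpha^2L^2\bigl(2+3\alpha\ell+2\alpha^2\ell^2T\bigr)\le\tfrac{11}2\alpha^2L^2 .\qedhere
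\]
\end{proof}

To prove the theorem, let $\delta_t=\|\omega_t(S)-\omega_t(S')\|$, so that $\delta_0=0$. For the full-batch methods, apply Lemma~\ref{lem:exp} to $R_S$ and $R_{S'}$ with $\zeta=2L/n$. For Alt-GDA, also apply Lemma~\ref{lem:total} to each run. For $t\le T$ this gives
\[
\delta_t^2\le e^6\bigl(8\alpha^2L^2T^2/n^2+44\alpha^2L^2\bigr),
\]
which suffices because $T\ge n$.

For the stochastic methods, the runs draw a shared example with probability $1-1/n$, and then Lemma~\ref{lem:exp} applies with $\zeta=0$. Otherwise $\delta_{t+1}\le\delta_t+2\sqrt2\alpha L$, so $\delta_{t+1}^2\le(1+n/T)\delta_t^2+8(1+T/n)\alpha^2L^2$. Therefore
\begin{equation}\label{eq:rec}
\E\delta_{t+1}^2\le\Bigl(1+\frac7T\Bigr)\E\delta_t^2+\frac{16\alpha^2L^2T}{n^2}+2\ell\alpha^3L^2,
\end{equation}
where the last term is absent for Sim-SGDA. Unrolling this recursion finishes the proof.\qed

\subsection{Proof of Remark~\ref{rem:hess}}\label{app:hess}
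Use the notation of Lemma~\ref{lem:exp} with $f=f'$, and put $\eta=\|a_+-a\|$. We have $h=\nabla_\theta f(w,\theta)+J(w_+-w)$, where $J$ is the average of the mixed Hessian over the move from $w$ to $w_+$. Define $J'$ likewise. Then $\|J\|\le\ell$ and $\|J-J'\|\le\ell_2(\delta+\eta)$. By monotonicity at $\omega,\omega'$, the bracket in \eqref{eq:onestep} is at most $2\ell\delta\eta+\ell_2\alpha L\delta(\delta+\eta)$. Absorbing the terms in $\eta$ into $-\eta^2$ gives
\[
\delta_+^2\le\bigl(1+O(\alpha^2(\ell^2+\ell_2L))\bigr)\delta^2=\bigl(1+O(1/T)\bigr)\delta^2 .
\]
So \eqref{eq:rec} holds without its last term and with $7$ replaced by another absolute constant.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It suffices to construct, for $100(\ln T)/T\le\beta\le T^{-1/3}$, a problem with $L,\ell,D\le K$ for an absolute constant $K\ge1$. Indeed, the objective $K^{-3}f(K\omega;z)$ on $K^{-1}(\W\times\Theta)$ is then normalized. Its run with stepsize $K\alpha$ is the original run with stepsize $\alpha$ scaled by $1/K$, and its risks are scaled by $K^{-3}$. Throughout, $n$ and hence $T$ exceed a sufficiently large absolute constant.

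\paragraph{The problem.}
Let $N=4n^2$, let $z$ be uniform on $\{1,\dots,N\}$, and put $\sigma_z=(-1)^z$. Let $\mathcal I$ be the family of $n$-element subsets of $\{1,\dots,N\}$. Let $\Lambda_z$ be the diagonal matrix on $\R^{\mathcal I}$ whose entry at $I$ is $1$ if $z\notin I$ and $0$ otherwise. Then $\E\sigma_z=0$, and every diagonal entry of $\E\Lambda_z$ is at least $1/2$.

Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(s)=0$ for $|s|\le1/8$ and $\chi(s)=1$ for $|s|\ge1/4$. Let $\varphi=17\chi-1$, and let $K_0\ge16$ bound $|\varphi|$, $|\varphi'|$ and $|\varphi''|$. Define $H:\R^N\to\R^{\mathcal I}$ by
\[
H(m)_I=\prod_{j\in I}\chi(Tm^j)\prod_{j\notin I}\bigl(1-\chi(Tm^j)\bigr),
\]
where $m^j$ is the $j$th coordinate of $m$. Set
\[
r=\frac\beta{2K_0},\qquad\gamma=\frac1{\sqrt{\beta T}},\qquad\nu=T^{-6}.
\]
The players' variables are $w=(u,v,m,x)$ and $\theta=(y,p,\xi)$, with $u,y\in\R$, $m\in\R^N$ and $v,x,p,\xi\in\R^{\mathcal I}$. The feasible sets are products of balls centered at zero, of radius $r$ for $v,p$ and radius $1$ for the other blocks. The initial point is zero. The objective is
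\begin{align*}
f(w,\theta;z)={}&\tfrac12(u^2-y^2)-\sigma_z(u-y)+\tfrac12\bigl(\|v\|^2-\|p\|^2\bigr)+\varphi\Bigl(\frac{u-y}\beta\Bigr)\ip vp\\
&+\gamma^2\bigl(\tfrac14\|m\|^2-m^z\bigr)+\nu\ip p{H(m)}-\gamma\ip xp+\ip\xi{\Lambda_zx}.
\end{align*}

\paragraph{Checking the assumptions.}
The vector $H(m)$ consists of some of the coordinates of the tensor product $\bigotimes_j(\chi(Tm^j),1-\chi(Tm^j))$, whose factors have norm at most $1$. Hence $\|H\|\le1$, and its first and second partial derivatives have norms at most $\sqrt2K_0T$ and $2K_0^2T^2$. Since $2K_0^2N\le T^2$ for large $n$, the first and second derivatives of $H$ have operator norms at most $T^2$ and $T^4$.

For fixed $\theta$, the objective is the sum of a function of $(u,v)$, a function of $m$, and a linear function of $x$. The second derivative of the first part in a direction $(\dot u,\dot v)$ is
\[
\dot u^2+\|\dot v\|^2+\frac{\varphi''}{\beta^2}\ip vp\,\dot u^2+\frac{2\varphi'}\beta\,\dot u\ip{\dot v}p\ \ge\ \tfrac12\dot u^2+\|\dot v\|^2-|\dot u|\|\dot v\|\ \ge\ 0 .
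\]
The Hessian of the second part has eigenvalues at least $\gamma^2/2-\nu rT^4\ge\frac1{2T}-\frac1{T^2}\ge0$. So $f$ is convex in $w$. For fixed $w$, the first line of $f$ is concave in $(y,p)$ by the same calculation, and the second line is affine in $\theta$. So $f$ is concave in $\theta$. Finally, $r\le\beta\le1$, $\gamma\le1$ and $\nu T^4\le1$. The gradient, the Hessian and the diameter are therefore bounded by an absolute constant.

\paragraph{A good event.}
Define $U_0=0$ and $U_{t+1}=(1-\alpha)U_t+\alpha\sigma_{z_{i_t}}$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(a)] $z_1,\dots,z_n$ are distinct,
\item[(b)] every index is drawn during the first $\lfloor T/4\rfloor$ iterations, and
\item[(c)] $|U_t|\le1/2$ for all $t\le T$.
\end{enumerate}
Condition (a) fails with probability at most $n^2/(2N)=1/8$. Condition (b) fails with probability at most $ne^{-\lfloor T/4\rfloor/n}\le3/n$. For (c), Chebyshev's inequality gives $|\frac1n\sum_i\sigma_{z_i}|\le1/4$ except with probability $16/n$. Given such an $S$, the variable $U_t$ has mean in $[-1/4,1/4]$. It is a sum of independent terms whose squared ranges total at most $4\alpha$. By Hoeffding's inequality and a union bound, (c) then fails with probability at most $2Te^{-1/(32\alpha)}\le2Te^{-T^{1/3}/32}$. Hence $\Pr(\mathcal G)\ge3/4$.

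From now on assume $\mathcal G$. Let $I=\{z_1,\dots,z_n\}\in\mathcal I$, and let $\mathbf e_I$ be the corresponding basis vector.

\paragraph{The trajectory.}
First, $u_t=y_t=U_t$ for all $t\le T$. Suppose this holds at time $t<T$. The min player evaluates its gradient where $u-y=0$, so it sees $\varphi=-1$ and $\varphi'=0$. This gives $u_{t+1}=U_{t+1}$. The max player evaluates its gradient where
\[
\frac{|u_{t+1}-y_t|}\beta=\frac\alpha\beta\,|\sigma_{z_{i_t}}-U_t|\ge\frac14,
\]
so it sees $\varphi=16$ and $\varphi'=0$. This gives $y_{t+1}=U_{t+1}$.

Second, put $\kappa=\alpha\gamma^2\in[\frac1{2T},\frac1T]$. We claim that
\[
m_{t+1}=(1-\kappa/2)\,m_t+\kappa\,\mathbf e_{z_{i_t}} .
\]
Along this recursion $\|m_t\|\le\kappa t\le1$, so no projection occurs. Coordinates not yet drawn are zero, and the others are at least $\kappa(1-\kappa/2)^T\ge\frac1{4T}$. The derivative of $H$ vanishes at such points, so the claim follows by induction. Let $\tau\le T/4$ be the first time at which $m_\tau$ has support $I$. Then $H(m_t)=0$ for $t<\tau$, and $H(m_t)=\mathbf e_I$ for $\tau\le t\le T$.

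Third, $\Lambda_{z_i}\mathbf e_I=0$ for every training example. By induction, the other blocks are
\[
\xi_t=0,\qquad v_t=ra_t\mathbf e_I,\qquad p_t=rb_t\mathbf e_I,\qquad x_t=\frac r\gamma\,q_t\mathbf e_I,
\]
where $a_0=b_0=q_0=0$ and, with $s=\nu/r$,
\begin{align*}
a_{t+1}&=(1-\alpha)a_t+\alpha b_t,\qquad q_{t+1}=q_t+\kappa b_t,\\
b_{t+1}&=\Pi_{[-1,1]}\Bigl(b_t+\alpha\bigl(16a_{t+1}+s\mathbf 1\{t+1\ge\tau\}-b_t-q_{t+1}\bigr)\Bigr).
\end{align*}
No projection acts on $v$ or $x$, since $|a_t|,|q_t|\le1$ and $r/\gamma=\sqrt{\beta^3T}/(2K_0)\le1$.

\paragraph{Amplification.}
The three scalars vanish before time $\tau$. At time $\tau$ we have $a_\tau=q_\tau=0$ and $b_\tau=\alpha s\in[T^{-6},1]$. We prove by induction on $t\in[\tau,T]$ that $b_0\le\dots\le b_t$ and
\begin{equation}\label{eq:inv}
0\le a_t\le b_t\le5a_t+s/3 .
\end{equation}
Both statements hold at $\tau$, since $\alpha\le1/16$. Assume them at some $t<T$. Then $a_t\le a_{t+1}\le b_t$ and $0\le q_{t+1}\le\kappa Tb_t\le b_t$. Also $16a_{t+1}+s\ge3b_t$ by \eqref{eq:inv}. Therefore
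\begin{equation}\label{eq:grow}
b_{t+1}\ge\min\{1,(1+\alpha)b_t\}\ge b_t\ge a_{t+1}.
\end{equation}
For the last inequality in \eqref{eq:inv}, let $c_t=5a_t+s/3-b_t\ge0$. Using $q_{t+1}\ge0$ and $16\alpha\le1$,
\begin{align*}
c_{t+1}&\ge c_t+5\alpha(b_t-a_t)-\alpha(16a_{t+1}+s-b_t)\\
&=c_t+\alpha(6b_t-21a_t-s)-16\alpha^2(b_t-a_t)\\
&\ge c_t+\alpha(5b_t-20a_t-s)\ \ge\ (1-5\alpha)c_t\ \ge\ 0 .
\end{align*}
This completes the induction.

Since $1+\alpha\ge e^{\alpha/2}$ and $\alpha\ge50(\ln T)/T$, inequality \eqref{eq:grow} shows that $b_t$ reaches $1$ within $\lceil12(\ln T)/\alpha\rceil\le T/4$ steps after $\tau$. Thus $b_t=1$ for $T/2\le t\le T$, and $q_t\ge\kappa T/5\ge1/10$ for $3T/4\le t\le T$. All $q_t$ are nonnegative, so the $x$-block of the output satisfies
\begin{equation}\label{eq:xbar}
\ip{\bar x}{\mathbf e_I}\ge\frac r{50\gamma}=\frac{\sqrt{\beta^3T}}{100K_0}.
\end{equation}

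\paragraph{Excess risk and instability.}
Let $\psi(m)=\gamma^2(\frac14\|m\|^2-\E_zm^z)$, and let $m^*$ minimize $\psi$ over the unit ball. The response $\theta=(0,0,\mathbf e_I)$ shows that
\[
R(\bar w)\ge\psi(m^*)+\tfrac12\ip{\bar x}{\mathbf e_I}.
\]
The model $w=(0,0,m^*,0)$ shows that
\[
R^*\le\psi(m^*)+\max_p\bigl(\nu\|p\|-\tfrac12\|p\|^2\bigr)\le\psi(m^*)+\tfrac12\nu^2 .
\]
Since $\sqrt{\beta^3T}\ge1/T$ and $\nu^2=T^{-12}$, inequality \eqref{eq:xbar} gives $R(\bar w)-R^*\gtrsim\sqrt{\alpha^3T}$ on $\mathcal G$.

Finally, form $S'$ by resampling one example. With probability at least $1/2-1/N$, the event $\mathcal G$ holds for both runs and their sets $I$ differ. The two vectors $x_T$ are then orthogonal, and each has norm at least $r/(10\gamma)$. Hence $\stab\gtrsim\sqrt{\alpha^3T}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Upper bounds.}
If $\alpha\le\sqrt n/T$, then $\alpha\le T^{-1/2}$, and each of $\alpha$, $T^{-1/2}$, $n^{-1/2}$ and $\alpha T/n$ is at most $1/(\alpha T)$. Theorems~\ref{thm:gen} and~\ref{thm:stab} give $\mathcal E_A\lesssim1/(\alpha T)$ for the methods in part~1, and $\mathcal E_A\lesssim1/(\alpha T)+\sqrt{\alpha^3T}$ for Alt-SGDA. Also $\mathcal E_A\le LD=1$. This proves the upper bounds in part~1 and in \eqref{eq:fixed}. For \eqref{eq:tuned}, take $\alpha=\min\{T^{-3/5},\sqrt n/T\}$.

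\paragraph{Three elementary problems.}
Let $\W=\Theta=[0,1/2]$ and $w_0=1/2$, with objectives that do not depend on $\theta$.
\begin{enumerate}
\item[(P1)] Let $f=\lambda w$ with $0<\lambda\le1$. If $\alpha T\lambda\le1/4$, all iterates are at least $1/4$, so $\exc\ge\lambda/4$. Hence $\mathcal E_A\gtrsim\min\{1,1/(\alpha T)\}$.
\item[(P2)] Let $f=zw$, where $z=1$ with probability $3/4$ and $z=-1$ otherwise, so that $R(w)=w/2$. A stochastic step on $z=-1$ ends at $w\ge\min\{\alpha,1/2\}$. Hence the stochastic methods have $\exc\gtrsim\min\{\alpha,1\}$.
\item[(P3)] Let $f=zw$, where $z\in\{-1,1\}$ has mean $1/(4\sqrt n)$ or $-1/(4\sqrt n)$. The two laws of $S$ have total variation distance bounded away from $1$, and the two minimizers are opposite endpoints of $\W$. By Le Cam's two-point method, every learner has $\exc\gtrsim n^{-1/2}$ under one of them.
\end{enumerate}

\paragraph{Lower bounds.}
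Problem (P3) completes part~1. For \eqref{eq:fixed}, combine (P1) with Theorem~\ref{thm:lower} at $\beta=\alpha$ when $\alpha T\ge C\ln T$. When $\alpha T<C\ln T$, problem (P1) suffices, because then
\[
\sqrt{\alpha^3T}\le(C\ln T)^{3/2}/T\lesssim\min\{1,1/(\alpha T)\}.
\]

For \eqref{eq:tuned}, we give a list of $k=O(\ln T)$ problems such that, for every stepsize, Alt-SGDA has $\exc\gtrsim T^{-2/5}$ on one of them:
\begin{itemize}
\item (P1) with $\lambda=T^{-2/5}/4$ covers $\alpha\le T^{-3/5}$;
\item the problems of Theorem~\ref{thm:lower} with $\beta=2^{-j}T^{-1/3}$, for the integers $j\ge0$ such that $\beta\ge T^{-3/5}$, cover $T^{-3/5}\le\alpha\le T^{-1/3}$;
\item (P2) covers $\alpha\ge T^{-1/3}$.
\end{itemize}
Together with (P3), this proves \eqref{eq:tuned}.

For part~3, take the product of the feasible sets of these $k$ problems and the sum $f$ of their objectives. An example is a tuple of independent examples, one for each problem. The updates act blockwise, and the nonnegative excess risks of the blocks add. This problem has $L,D\le\sqrt k$ and $\ell\le1$. Replacing $f(\omega)$ by $f(\sqrt k\,\omega)/k$ normalizes it, leaves the stepsize unchanged, and divides the excess risk by $k$.\qed

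\subsection{The Opposite Order of Play}\label{app:order}
The proof of Theorem~\ref{thm:gen} applies to either order, and the stability bounds are symmetric under exchanging the players. In Theorem~\ref{thm:lower}, replace $\varphi$ by $15-\varphi$. The max player now moves when $u=y$ and still sees the value $16$, while the min player still sees $-1$. On $\mathcal G$, the new $p_{t+1}$ equals the old $p_t$, and the iterates $w_t$ are unchanged. The rest of the proofs apply as written.

\end{document}
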